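# Safe Without a Barrier: Exponentially Long Feasibility of Posterior-Sampling MPC on Bounded Accessible Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model predictive control (MPC) checks constraints over only $K$ steps, and exact MPC can lose feasibility for every $K$. Sampling-based MPC is therefore usually given a terminal set or a control barrier function. We show that the control-as-inference posterior already protects safety beyond the horizon. We consider deterministic, time-invariant systems in which random inputs spread the state, as they do under an accessibility rank condition on a bounded safe set. We assume that the posterior's normalizing constant at the initial state is at least $\lambda^K$ for a fixed $\lambda>0$. For any nonnegative stage cost, the controller that samples its input from the posterior then fails within $T$ steps with probability at most $CTe^{-cK}$. The exponential order is tight over this class, and $\mathrm{poly}(T)$ rollouts suffice when $K$ is of order $\log T$. As $K\to\infty$, the exact sampler also attains the optimal average KL-regularized cost over runs much longer than $K$ and at most exponential in $K$. Neither result assumes convexity, dissipativity or mixing. For controllable linear systems with compact convex constraints, convex costs and a log-concave prior, the posterior mean used by MPPI stays feasible forever once $K$ exceeds a finite threshold.

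## I. Introduction

Variational inference MPC (VIMPC), which includes Model Predictive Path Integral control (MPPI), weights random input sequences by their cost and discards those that violate a constraint [2], [3]. Nothing in this procedure looks past the last predicted state. Yin et al. [1] identify safety beyond the horizon as an unresolved problem for VIMPC and address it by learning a discrete-time control barrier function (DCBF). They point out two remaining gaps: the learned function need not be a DCBF, and an average of safe inputs need not be safe.

This raises a more basic question. *Does the posterior need a barrier at all?* An exact optimizer does need some protection. Section V gives a scalar convex problem on which optimal MPC becomes infeasible after two steps, whatever the horizon. An analysis that treats sampling as approximate optimization therefore cannot give a positive answer.

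A posterior, however, scores a state by the total weight of its safe futures, whereas an optimizer is content with one. We show that this difference is enough. Our main tool is an inequality stating that a survival weight which is not too small at one horizon cannot collapse at a longer one. It implies that the closed loop is repelled from a wide range of survival weights, which it would have to cross in order to fail.

**Contributions.** All results assume the spreading condition (Assumption 1) and an initial state whose survival weight is at worst exponentially small.

- We prove that sampling from the posterior, with no terminal ingredient, stays feasible for a time exponential in $K$ (Theorem 1). We give a finite-sample version and show that the exponential order cannot be improved.
- We prove that the exact sampler, replanning at every step, is asymptotically optimal for the average regularized cost (Theorem 2).
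- In the linear-convex setting, we prove that infinite-sample MPPI never loses feasibility at any sufficiently long fixed horizon. Its finite-sample failure probability is exponentially small in the number of rollouts (Theorem 3).

## II. Related Work

**Safety in Sampling-based MPC.** Recursive feasibility is classically obtained from an invariant terminal set [4]. Sampling-based methods import a similar object: a learned DCBF [1], a reachability value function [5], or a known invariant set [6]. Another approach assumes that every doomed state fails within a bounded time [7]. That assumption is already false for the scalar example of Section V.

**MPC Without Terminal Conditions.** Long horizons give recursive feasibility for stabilizing costs under controllability-type bounds [8]. For economic costs, near-optimal average performance follows from dissipativity, turnpike and controllability properties [9]. Müller and Grüne [10] show that ordinary one-step MPC can remain suboptimal when optimal operation is periodic. The remedies in [10], [11] change the controller and retain dissipativity. Theorem 2 needs neither, although it concerns the regularized cost.

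**Closed-loop Theory of MPPI.** Yoon and Kim [12] transfer a stability certificate from a deterministic MPC law to MPPI. Lei, Nešić and Pu [13] prove practical recurrence without a terminal constraint. They assume cost controllability and a unique minimizer, and impose no hard state constraints. Both works count the gap between sampling and optimizing as an error. In our results that gap is the source of safety.

**Entropy and Viability.** The posterior has the linearly solvable structure of Todorov [14], and receding-horizon sampling from it is discussed in [15]. The closest idea to ours is due to Massiani et al. [16]. For finite, discounted, infinite-horizon problems, they observe that entropy regularization favors states with many viable future actions. They do not treat truncation of the horizon.

**Killed Markov Chains.** Champagnat and Villemonais [17] derive polynomial-exponential survival asymptotics for reducible chains. The "types" in Appendix D play the role of their two convergence parameters. Our Lemma 1 is instead uniform over systems and initial states, and makes no assumption on communicating classes.

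## III. Problem Formulation

Consider $x_{k+1}=f(x_k,u_k)$ with $x_k\in\mathbb R^{n_x}$ and $u_k\in\mathcal U\subseteq\mathbb R^{n_u}$. The state must remain in a set $S$, which need not be control invariant. We are given a stage cost $\ell\ge0$, which absorbs the temperature, and a prior $p_0$ on $\mathcal U$. All sets and functions are Borel.

### A. Variational Inference MPC With Hard Constraints

Following [1], with the constraint penalty sent to infinity, the posterior on $\mathbf u=(u_0,\dots,u_{K-1})$ is proportional to
$$
\prod_{k=0}^{K-1}e^{-\ell(x_k,u_k)}\,\mathbf 1\{x_{k+1}\in S\}\,p_0(du_k). \tag{1}
$$
Define the sub-Markov kernel $Q$ on $S$ and the *survival weights* $Z_k$ by
$$
Q(x,B)=\int e^{-\ell(x,u)}\mathbf 1\{f(x,u)\in B\cap S\}\,p_0(du),\qquad Z_k=Q^k1 .
$$
Set $Z_k=0$ outside $S$. Then $0\le Z_{k+1}\le Z_k\le1$, the total mass of (1) is $Z_K(x_0)$, and the first input has law
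$$
\pi_K(du\mid x)=\frac{e^{-\ell(x,u)}Z_{K-1}(f(x,u))}{Z_K(x)}\,p_0(du). \tag{2}
$$

We study two controllers, both of which replan at every step. *Sampled VIMPC* draws $u_t$ from $\pi_K(\cdot\mid x_t)$. *Averaged VIMPC*, or infinite-sample MPPI, applies the mean of $\pi_K(\cdot\mid x_t)$. The failure time is
$$
\tau=\inf\{t:Z_K(x_t)=0\}.
$$
If $\tau>T$, then $x_0,\dots,x_T\in S$ and every planning problem up to time $T$ is feasible.

The *$N$-sample versions* draw $N$ independent sequences from a proposal $q_t$ and weight them by the density of (1) with respect to $q_t$. The sampled version selects one sequence with probability proportional to its weight. The averaged version, which is MPPI, takes the weighted mean. If all weights vanish, we count a failure at that time. The proposal may depend on the past, provided that
$$
dp_0^{\otimes K}/dq_t\le\Gamma^K \tag{3}
$$
for a constant $\Gamma\ge1$. When $\mathcal U$ and the density of $p_0$ are bounded, this covers Gaussian proposals with a fixed per-step covariance and a warm-started mean in $\mathcal U^K$.

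### B. Spreading of the State

**Assumption 1.** There are an integer $m\ge1$, a probability measure $\mu$, and a nondecreasing function $\omega:[0,1]\to[0,1]$ with $\omega(s)\to0$ as $s\to0$, such that
$$
Q^m(x,B)\le\omega(\mu(B))\qquad\text{for all }x\in S,\ B\subseteq S .
$$

The same bound then holds for every $Q^j$ with $j\ge m$. The assumption is only an upper bound, so it allows dead ends, disconnected regions, irreversible moves and periodic motion. It holds for every finite-state system. It also follows from accessibility, by an argument in the spirit of [18, Ch. 7].

**Proposition 1.** *Let $S$ be bounded, let $f$ be $C^1$, and let $p_0$ have a density. Suppose that for every $x_0\in\overline S$, the derivative of $(u_0,\dots,u_{m-1})\mapsto x_m$ has rank $n_x$ at $p_0^{\otimes m}$-almost every input sequence. Then Assumption 1 holds, with $\mu$ uniform on a ball containing $S$ and $\omega$ independent of $\ell$.*

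The proof is in Appendix A. Controllable linear systems satisfy the rank condition with $m=n_x$. The Dubins car $p^+=p+(\cos\theta,\sin\theta)$, $\theta^+=\theta+u$ satisfies it with $m=3$, since the Jacobian determinant is $\sin u_1$.

### C. Regularized Cost

For a possibly history-dependent policy with input laws $\pi_t\ll p_0$, define
$$
J_T=\sum_{t=0}^{T-1}\Big[\ell(x_t,u_t)+\log\frac{d\pi_t}{dp_0}(u_t)\Big].
$$
Set $J_T=\infty$ if the policy does not complete $T$ steps in $S$. Each term has conditional mean equal to the expected stage cost plus $\mathrm{KL}(\pi_t\|p_0)$, the usual objective of control as inference. A change of measure gives, for every policy,
$$
\mathbb E\,e^{-J_T}\le Z_T(x_0). \tag{4}
$$

**Remark 1 (The initial state).** We will assume $Z_K(x_0)\ge\lambda^K$, a quantitative form of feasibility of the first planning problem. By (4) and Jensen's inequality, it holds if some policy has $\mathbb EJ_K\le K\log(1/\lambda)$. It holds for all $K$ if $x_0$ lies in a set $G$ on which $Q(\cdot,G)\ge\lambda$. The controller uses neither that policy nor that set.

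## IV. Safety Without a Barrier

### A. Comparing Survival Weights Across Horizons

**Lemma 1.** *Suppose Assumption 1 holds, and let $0<\alpha<\beta\le1$. There are $\sigma>0$ and $H\ge1$, depending only on $(m,\omega,\alpha,\beta)$, and numbers $\alpha\le b<a\le\beta$ with $a=e^\sigma b$, such that for all $x\in S$ and $k,j\ge0$,*
$$
Z_k(x)\ge Hb^k\quad\Longrightarrow\quad Z_{k+j}(x)\ge a^jZ_k(x)/H .
$$

The proof is in Appendix B. We record two consequences. Fix $K$ with $Z_K(x_0)\ge\beta^K$, and put
$$
V=Z_K,\qquad A=H/\alpha,\qquad D=\{x:Z_{K-1}(x)\ge Ab^K\}.
$$
First, since $Ab^K\ge Hb^{K-1}$, extending the horizon by one step costs a bounded factor:
$$
b^K\le V\le Z_{K-1}\le AV\quad\text{on }D. \tag{5}
$$
Second, for any integer $n\ge1$, let $\Lambda=e^{\sigma K/(n+1)}$. The sets $\{b^K\Lambda^i<V\le b^K\Lambda^{i+1}\}$, $1\le i\le n$, are disjoint, and $b^K\Lambda^{n+1}=a^K\le V(x_0)$. Hence there is a level $v$ with
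$$
\Lambda b^K\le v\le V(x_0)/\Lambda,\qquad \mu\{v<V\le\Lambda v\}\le1/n. \tag{6}
$$
We call this set the *thin band*. It spans an exponentially wide range of values but has small measure. By Assumption 1, a state well inside the band must get most of its weight from futures that reach much larger values of $V$. The posterior follows those futures.

### B. Exponentially Long Feasibility

**Lemma 2.** *In the setting above, there are $C,c>0$, depending only on $(m,\omega,\alpha,\beta)$, such that sampled VIMPC satisfies*
$$
\mathbb P(x_1,\dots,x_T\in D)\ge1-CTe^{-cK}\qquad\text{for all }T\ge1 .
$$

The proof is in Appendix C.

**Theorem 1.** *Suppose Assumption 1 holds, and let $\lambda\in(0,1]$. There are $C,c>0$, depending only on $(m,\omega,\lambda)$, such that whenever $Z_K(x_0)\ge\lambda^K$, sampled VIMPC satisfies*
$$
\mathbb P(\tau\le T)\le CTe^{-cK}\qquad\text{for all }T\ge1 .
$$
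*Under (3), its $N$-sample version satisfies*
$$
\mathbb P(\tau\le T)\le CTe^{-cK}+(T+1)(2\Gamma/\lambda)^K/N .
$$

*Proof.* Apply Lemma 2 with $(\alpha,\beta)=(\lambda/2,\lambda)$. We have $V\ge(\lambda/2)^K>0$ at $x_0$ and on $D$, which gives the first claim.

At a state $x$, the weights $W_1,\dots,W_N$ lie in $[0,\Gamma^K]$ and have mean $V(x)$. By Jensen's inequality, the law of the selected sequence is
$$
N\,W(\mathbf u)\,\mathbb E\Big[\frac1{W(\mathbf u)+W_2+\dots+W_N}\Big]q_t(d\mathbf u)\ \ge\ \frac{NV(x)}{\Gamma^K+NV(x)}\cdot\frac{W(\mathbf u)\,q_t(d\mathbf u)}{V(x)} .
$$
The last factor is the posterior. The two controllers can therefore be coupled so that they disagree at $x$ with probability at most $\Gamma^K/(NV(x))$. A union bound over times $0,\dots,T$ gives the second claim. ∎

Thus, if $Z_k(x_0)\ge\lambda^k$ for all $k$, a horizon $K=O(\log(T/\delta))$ and $N=\mathrm{poly}(T/\delta)$ rollouts give $T$ safe steps with probability $1-\delta$. The cost enters only through $\lambda$. It may even attract the state toward the avoid set.

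### C. Optimality of the Closed Loop

The safety in Theorem 1 does not come from conservative behavior. Let $\lambda_*=\limsup_kZ_k(x_0)^{1/k}$ and suppose $\lambda_*>0$. By (4) and Markov's inequality, for every $\varepsilon>0$,
$$
\sup_{\text{policies}}\mathbb P\big(J_T/T\le\log(1/\lambda_*)-\varepsilon\big)\longrightarrow0\qquad(T\to\infty). \tag{7}
$$
Sampled VIMPC attains this lower bound.

**Theorem 2.** *Fix a system satisfying Assumption 1 and a state $x_0$ with $\lambda_*>0$. There is $c>0$ with the following property. If $T_K/K\to\infty$ and $T_K\le e^{cK}$, then sampled VIMPC with horizon $K$ satisfies*
$$
J_{T_K}/T_K\longrightarrow\log(1/\lambda_*)\quad\text{in probability as }K\to\infty .
$$

The proof is in Appendix D. The difficulty is that $Z_{K-1}/Z_K$ may oscillate in $K$, so successive plans need not agree. The analogous effect defeats exact MPC in [10]. We show that the oscillating terms cancel on the states where the sampler spends its time.

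### D. MPPI in the Convex Case

Under convexity, the posterior mean satisfies the constraints within the horizon [1]. In the linear case we obtain safety for all time.

**Theorem 3.** *Let $f(x,u)=\Phi x+\Psi u$ with $(\Phi,\Psi)$ controllable. Let $S$ and $\mathcal U$ be compact and convex, let $p_0$ have a log-concave density, and let $\lambda\in(0,1]$. There are $K_0$ and $C$, depending only on these data, such that the following holds. For every convex $\ell\ge0$, every $K\ge K_0$ and every $x_0$ with $Z_K(x_0)\ge\lambda^K$:*

1. *Averaged VIMPC has $\tau=\infty$.*
2. *Under (3), MPPI with $N$ samples satisfies*
$$
\mathbb P(\tau\le T)\le(2n_u+1)(T+1)\exp\!\big(-N(\lambda/2\Gamma)^{4K}/C\big).
$$

The proof is in Appendix E. Here the horizon does not grow with $T$, and at a fixed horizon $O(\log(T/\delta))$ rollouts suffice.

## V. Examples

**Exact optimization fails at every horizon.** Take the standard unstable system $x^+=2x+u$ with $\mathcal U=[-1,1]$, $S=[-2,2]$ and $x_0=0$. Use a uniform prior and $\ell=\eta\,|x^+-2|$ with any $\eta>0$. The cost asks for a set-point that cannot be held, much like the excessive velocity target tested in [1].

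The largest state that admits $j$ further safe steps is $r_j=1+2^{-j}$. Optimal MPC plans the pointwise largest feasible trajectory, so it moves to $x_1=1$ and then to $x_2=r_{K-1}>r_K$. The next problem is infeasible, and a violation is unavoidable because $x_2>1$.

On the other hand, the prior returns from $[-\frac12,\frac12]$ to this interval with probability at least $1/4$. Hence $Z_K(0)\ge(e^{-5\eta/2}/4)^K$ for all $K$. All three theorems apply at every positive temperature.

**The exponential order is tight.** Given $K$, choose disjoint intervals $I_1,\dots,I_{2K}\subset[0,1]$ of lengths $s_i=2^{-1-\min(i,K)}$, and let $S$ be their union. Let $p_0$ be uniform on $[0,1]$ and $\ell=0$. Put $f(x,u)=u$ if $x\in I_i$ and $u\in I_{i+1}$, or if $x,u\in I_i$ with $i\le K$. Otherwise put $f(x,u)=-1$. For $x_0\in I_1$, Theorem 1 applies with $m=1$, $\omega(s)=s$ and $\lambda=1/4$, none of which depends on $K$.

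For $i\le K$, we have $Z_K\le(2s_i)^K$ on $I_i$ and $Z_{K-1}\ge s_{i+1}^{K-1}$ on $I_{i+1}$. The sampler therefore advances from $I_i$ to $I_{i+1}$ with probability at least $4^{-K}$. Since $Z_K=0$ on $I_{K+1}$, we get $\mathbb E\tau\le K4^K$.

**Spreading cannot be dropped.** Let $S=\{-1\}\cup(0,1]$, $\ell=0$, and let $p_0$ be uniform on $(0,1]$. From $x_0=-1$, the state moves to $2u$ if $u\le\frac12$, stays if $\frac12<u\le\frac34$, and otherwise leaves $S$. On $(0,1]$ the input has no effect: $1/x$ decreases by one per step, and the state leaves $S$ when this would give a value below $1$.

Then $Z_k(-1)=\frac14Z_{k-1}(-1)+\frac1{2k}$, so $4^{-k}\le Z_k(-1)\le2/(k+1)$. With probability at least $\frac12$, the sampler moves at once to a uniform point of $(0,1/K]$. Hence $\mathbb P(\tau\le K+1)\ge\frac14$ for every $K$.

**Averaging can fail without convexity.** Let $f(x,u)=u$, $S=\{1\le|x|\le2\}$, $\ell=0$, and let $p_0$ be uniform on $[-2,2]$. The posterior mean is $0$, which is unsafe, while the sampler never fails.

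## VI. Limitations

The constants can be very large, so the results do not certify the short horizons used on hardware. They are consistent with the MPPI crashes reported in [1], where a barrier is valuable because horizons and sample budgets are small. Our sample bounds are exponential in $K$, and we do not analyze resampling-based rollouts.

We assume an exact deterministic model and a time-invariant prior and stage cost. Theorem 2 concerns the exact sampler and the regularized cost, and gives no rate of convergence.

## VII. Conclusion

When random inputs spread the state and the initial survival weight is at worst exponentially small, the VIMPC posterior protects its own future feasibility. Sampling from it is safe for exponentially many steps and asymptotically optimal for the regularized cost. In the linear-convex case, averaging it over a long enough horizon is safe forever. Exact MPC has no such guarantee under the same hypotheses. A natural next question is whether resampling can keep these closed-loop properties with a number of rollouts polynomial in $K$.

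## Appendix A. Proof of Proposition 1

Let $F(x,\mathbf u)$ be the state after $m$ steps, with $\mathbf u\sim p_0^{\otimes m}$. We have $Q^m(x,B)\le\mathbb P(F(x,\mathbf u)\in B)$. By compactness of $\overline S$, it suffices to show that $\mathbb P(F(x_j,\mathbf u)\in B_j)\to0$ whenever $x_j\to x\in\overline S$ and $\mathrm{vol}(B_j)\to0$.

Fix $\varepsilon>0$. Choose a compact set of input sequences of probability at least $1-\varepsilon$, on which the density is bounded and $D_{\mathbf u}F(x,\cdot)$ has full rank. At each of its points, apply the inverse function theorem to $(x',\mathbf u)\mapsto(x',F(x',\mathbf u),\mathbf u')$, where $\mathbf u'$ consists of suitable coordinates of $\mathbf u$. A change of variables gives a neighborhood $O$ of the point and a constant $C_O$ such that
$$
\mathrm{vol}\{\mathbf u\in O:F(x',\mathbf u)\in B\}\le C_O\,\mathrm{vol}(B)
$$
for all $B$ and all $x'$ near $x$. Finitely many such neighborhoods cover the compact set, so the limit superior is at most $\varepsilon$. ∎

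## Appendix B. Proof of Lemma 1

For $G\subseteq S$, let $w_k$ be the supremum over starting states of the $Q$-weight of $k$-step paths with $x_1,\dots,x_k\notin G$. We construct $G,a,b$ and a constant $\kappa=\kappa(m,\omega,\alpha,\beta)\in(0,1]$ such that
$$
Z_k\ge\kappa a^k\ \text{ on }G,\qquad w_k\le b^k/\kappa\qquad(k\ge0). \tag{B.1}
$$

### B1. Construction for $m=1$

Choose the following constants in order:

- an integer $n$ with $\omega(1/n)\le\alpha/2$, and $\sigma=\log(\beta/\alpha)/(3n)$;
- an integer $g\ge2$ with $2/g+\omega(1/g)\le\alpha(1-e^{-\sigma})$, and $\Theta=g^g$;
- an integer $L$ with $e^{\sigma L}\ge3\Theta/\alpha$, and $\kappa=\alpha^L/(L+1)$.

For $0\le i\le n$, put
$$
z_i=\alpha e^{3\sigma i},\qquad R_i=\sum_{k=0}^Lz_i^{-k}Z_k,\qquad E_i=\{R_i>\Theta\}.
$$
On $S$ we have $1\le R_i\le1/\kappa$ and $QR_i\ge z_i(R_i-1)$.

We apply the pigeonhole principle twice. The sets $E_i$ decrease, so $\mu(E_i\setminus E_{i+1})\le1/n$ for some $i<n$. Fix this $i$, and set $b=z_ie^\sigma$, $a=z_ie^{2\sigma}$ and $R=R_{i+1}$. Next, some $\theta\in\{g,g^2,\dots,g^g\}$ satisfies $\mu\{\theta/g<R\le\theta\}\le1/g$. Let $G=\{R>\theta\}$, which contains $E_{i+1}$.

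For $x\in G$ we have $R(x)>\theta\ge g$, and so
$$
Q(R\mathbf 1_G)(x)\ge z_{i+1}(R(x)-1)-\theta/g-\theta\,\omega(1/g)\ge\big(z_{i+1}-2/g-\omega(1/g)\big)R(x)\ge aR(x).
$$
Iterating gives $Z_k\ge\kappa\,Q^k(R\mathbf 1_G)\ge\kappa a^k$ on $G$.

A path that avoids $G$ stays in $E_i\setminus E_{i+1}$ until the first time $j\ge1$ at which it lies outside $E_i$. Each step into $E_i\setminus E_{i+1}$ has weight at most $\alpha/2$. Outside $E_i$ we have $Z_k\le\Theta z_i^k$ for $k\le L$. Therefore
$$
w_L\le(\alpha/2)^L+\sum_{j=1}^L(\alpha/2)^{j-1}\Theta z_i^{L-j}\le\frac{3\Theta}{\alpha}z_i^L\le b^L .
$$
Since $w_{k+j}\le w_kw_j$ and $w_k\le1$, we obtain $w_k\le b^{k-L}\le b^k/\kappa$. This proves (B.1).

### B2. General $m$

The construction used only that $Q$ is a sub-Markov kernel satisfying Assumption 1. Apply it to $Q^m$ with $(\alpha^m,\beta^m)$, and write the resulting rates as $a^m$ and $b^m$. We have $Z_k\ge Z_{m\lceil k/m\rceil}$, and a path that avoids $G$ does so at all multiples of $m$. Hence (B.1) holds for $Q$, after replacing $\kappa$ by $\kappa\alpha^m$ and $\sigma$ by $\sigma/m$.

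### B3. The Inequality

Splitting paths at their last visit to $G$ gives
$$
Z_k(x)\le\frac{b^k}{\kappa}+\frac1\kappa\sum_{i=1}^kQ^i(x,G)\,b^{k-i}.
$$
For every $i\le k$, we also have $Z_{k+j}(x)\ge Q^i(x,G)\,\kappa a^{k+j-i}$. Substituting and summing the geometric series,
$$
Z_k(x)\le\frac{b^k}{\kappa}+\frac{a^{-j}Z_{k+j}(x)}{\kappa^2(1-e^{-\sigma})}.
$$
Take $H=2\kappa^{-2}/(1-e^{-\sigma})$. If $Z_k(x)\ge Hb^k$, the first term on the right is at most $Z_k(x)/2$, and the lemma follows. ∎

## Appendix C. Proof of Lemma 2

By (2), the closed loop has kernel $P(x,dy)=Q(x,dy)Z_{K-1}(y)/V(x)$. Let $P_D$ be this kernel killed on landing outside $D$. By (5) and telescoping,
$$
P_D^j(x,dy)\le A^jQ^j(x,dy)\,V(y)/V(x). \tag{C.1}
$$
Also $P(x,D^c)\le Ab^K/V(x)$. The probability of being killed within $m$ steps from $x$ is therefore at most
$$
\sum_{j=0}^{m-1}P_D^j(Ab^K/V)(x)\le mA^mb^K/V(x). \tag{C.2}
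$$

Put $w=9A^{2m}$, choose $n$ with $\omega(1/n)\le1/w$, and take $v,\Lambda$ from (6). Let $F=V^{-1/2}$, with $F=0$ after killing.

**Inside the band.** Suppose $wv\le V(x)\le\Lambda v/w$, and write $Y=V(y)/V(x)$. Then $P_D^mF(x)/F(x)=\int Y^{-1/2}P_D^m(x,dy)$. We split this integral into three parts.

- On $\{Y\le1/w\}$, (C.1) bounds it by $A^mw^{-1/2}=1/3$.
- On $\{1/w<Y\le w\}$, the state $y$ is in the thin band. By (C.1) and Assumption 1, the contribution is at most $A^mw^{1/2}\omega(1/n)\le1/3$.
- On $\{Y>w\}$, it is at most $w^{-1/2}\le1/3$.

Hence $P_D^mF(x)\le F(x)$.

**Above the band.** Suppose $V(x)>\Lambda v/w$. By (C.1), Cauchy–Schwarz and $Q^mV\le V$,
$$
P_D^mF(x)\le A^m\frac{(Q^mV(x))^{1/2}}{V(x)}\le A^mF(x)\le A^m\Big(\frac w{\Lambda v}\Big)^{1/2}=:\epsilon .
$$

**Stopping.** We have shown that $P_D^mF\le F+\epsilon$ wherever $V\ge wv$. Observe the chain at multiples of $m$, and stop at the first observation at which it has been killed or $V<wv$. Since $F(x_0)\le\epsilon$, the stopped value of $F$ after $T$ observations has mean at most $2T\epsilon$. By Markov's inequality, the chain is stopped alive by then with probability at most
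$$
2T\epsilon(wv)^{1/2}=2TA^mw\Lambda^{-1/2}.
$$
By (C.2) and $v\ge\Lambda b^K$, it is stopped by killing with probability at most $TmA^m/\Lambda$. The lemma follows with $C=A^m(2w+m)$ and $c=\sigma/(2n+2)$. ∎

## Appendix D. Proof of Theorem 2

We use two classical facts [19].

- If an operator has a compact power, then its spectrum outside any disc around $0$ consists of finitely many eigenvalues of finite algebraic multiplicity.
- A uniformly integrable sequence in $L^1(\mu)$ has a weakly convergent subsequence.

### D1. Reduction

For any $0<\alpha<\beta<\lambda_*$, we have $Z_k(x_0)\ge Hb^k$ for some $k$. Lemma 1 then gives $\liminf Z_k(x_0)^{1/k}\ge\alpha$. So $Z_k(x_0)^{1/k}\to\lambda_*$.

By a standard argument, $Q^{2m}$ is compact on the bounded Borel functions on $S$. Indeed, a bounded sequence $h_j$ has a subsequence converging weakly in $L^2(\mu)$ to a bounded $h$. Since $Q^m(x,\cdot)\ll\mu$, we get $Q^mh_j\to Q^mh$ pointwise. Egorov's theorem and Assumption 1 then give $Q^{2m}h_j\to Q^{2m}h$ uniformly.

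Choose $0<\alpha<\beta<\lambda_*$ so that no eigenvalue of $Q$ has modulus in $[\alpha,\lambda_*)$. Lemma 2 applies for all large $K$. Take $c$ smaller than its exponent and write $T=T_K$. The event $\mathcal E=\{x_1,\dots,x_T\in D\}$ then has probability tending to one.

Let $\chi_K=\log(Z_{K-1}/Z_K)$ on $D$ and $\chi_K=0$ elsewhere, so that $0\le\chi_K\le\log A$. By (2) and (5), on $\mathcal E$,
$$
J_T=\sum_{t=0}^{T-1}\log\frac{Z_{K-1}(x_{t+1})}{Z_K(x_t)}=\sum_{t=m}^T\chi_K(x_t)+O(K).
$$
Define the occupation measures
$$
\nu_K(B)=\mathbb E\Big[\mathbf 1_{\mathcal E}\,\frac1T\sum_{t=m}^T\mathbf 1_B(x_t)\Big].
$$
The variable $\mathbf 1_{\mathcal E}T^{-1}\sum_t\chi_K(x_t)$ is bounded, and by (7) it is at least $\log(1/\lambda_*)-o(1)$ in probability. It therefore suffices to prove
$$
\limsup_K\nu_K(\chi_K)\le\log(1/\lambda_*). \tag{D.1}
$$
We work along a subsequence attaining the limit superior, and pass to further subsequences as needed.

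### D2. The Limiting Closed Loop

Let $\Sigma$ be the finite set of eigenvalues of modulus at least $\lambda_*$, and write $e_\zeta=\zeta/|\zeta|$. The spectral decomposition gives a finite expansion
$$
Z_k(x)=\sum_{\zeta\in\Sigma}\sum_dc_{\zeta,d}(x)\,k^d\zeta^k+o(\alpha^k),
$$
uniformly in $x$, with bounded Borel coefficients. Let $S_+$ be the set where some coefficient is nonzero. Then $D\subseteq S_+$ for large $K$.

The *type* $(\rho,d)$ of $x\in S_+$ is the lexicographically largest pair $(|\zeta|,d)$ with $c_{\zeta,d}(x)\ne0$. States outside $S_+$ are given a type below all others. For $|\zeta|=\rho$, the coefficient $c_{\zeta,d}(x)$ is the Cesàro limit of $e_\zeta^{-k}Z_k(x)/(k^d\rho^k)$. Since $Z_k\ge0$, it follows that $\rho\in\Sigma$ and that $\varphi(x):=c_{\rho,d}(x)\ge|c_{\zeta,d}(x)|$. In particular, $\varphi>0$ on $S_+$.

The measure $Q(x,\cdot)$ charges no type higher than that of $x$. Otherwise, let $(\rho',d')$ be the highest type it charges. Dominated convergence in $Z_{k+1}=QZ_k$ would give $Z_{k+1}(x)/(k^{d'}\rho'^k)$ a positive Cesàro limit, although this sequence tends to zero. Taking Cesàro limits in the same identity now yields
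$$
\zeta\,c_{\zeta,d}(x)=\int_{\mathrm{type}(y)=\mathrm{type}(x)}c_{\zeta,d}(y)\,Q(x,dy)\qquad(|\zeta|=\rho).
$$
Thus
$$
\hat P(x,dy)=\mathbf 1\{\mathrm{type}(y)=\mathrm{type}(x)\}\,\frac{Q(x,dy)\varphi(y)}{\rho(x)\varphi(x)}
$$
is a Markov kernel on $S_+$. Put $\gamma_\zeta=c_{\zeta,d}/\varphi$ where $|\zeta|=\rho$, and $\gamma_\zeta=0$ elsewhere. Then $|\gamma_\zeta|\le1$ and $\hat P\gamma_\zeta=e_\zeta\gamma_\zeta$.

Pass to a subsequence on which $e_\zeta^K\to\xi_\zeta$ for all $\zeta\in\Sigma$. For $i\in\mathbb Z$ and $x\in S_+$,
$$
\frac{Z_{K+i}(x)}{K^d\rho^{K+i}\varphi(x)}\longrightarrow g_i(x):=\sum_\zeta\xi_\zeta e_\zeta^i\gamma_\zeta(x)\ge0 .
$$
Since $\rho>b$, the hypothesis of Lemma 1 holds at $x$ for some $k$. Since $a>b$, it then holds for all large $k$, and $x\in D$ for all large $K$. Consequently,
$$
\rho\,g_i\le g_{i-1}\le A\rho\,g_i\qquad(i\in\mathbb Z). \tag{D.2}
$$
The Cesàro mean of $i\mapsto g_i(x)$ is $1$, so (D.2) shows that every $g_i(x)$ is positive. Hence, at every $x\in S_+$,
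$$
\chi_K\to\log\frac1\rho+\log\frac{g_{-1}}{g_0},\qquad P(x,dy)\to\bar P(x,dy):=\hat P(x,dy)\frac{g_{-1}(y)}{g_0(x)} . \tag{D.3}
$$
The kernel $\bar P$ is Markov because $\hat Pg_{-1}=g_0$. By Scheffé's lemma, the second convergence holds in total variation.

### D3. The Limiting Occupation Measure

Suppose a sub-Markov kernel is bounded by $AQ(x,dy)h(y)/h(x)$, where $0<h\le1$. Among any $\varepsilon T$ times in $[m,T]$, at least $\varepsilon T/m$ are spaced $m$ or more apart. A union bound over sets of times shows that the chain started at $x$ survives $T$ steps and visits $B$ at least $\varepsilon T$ times in $[m,T]$ with probability at most
$$
(2A)^T\,\omega(\mu(B))^{\varepsilon T/m}/h(x). \tag{D.4}
$$

Apply this to $P_D$ with $h=V$, noting that $V(x_0)=e^{-o(T)}$. If $2A\,\omega(\delta)^{\varepsilon/m}<1$, then
$$
\limsup_K\ \sup_{\mu(B)\le\delta}\nu_K(B)\le\varepsilon .
$$
Each $\nu_K$ is absolutely continuous with respect to $\mu$, so their densities are uniformly integrable. Along a subsequence, $\nu_K$ converges setwise to a probability measure $\nu$ on $S_+$.

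By Egorov's theorem, $\nu_K(h_K)\to\nu(h)$ whenever the $h_K$ are uniformly bounded and converge pointwise to $h$ on $S_+$. Moreover, $|\nu_KP(B)-\nu_K(B)|\le1/T+2\mathbb P(\mathcal E^c)\to0$. With (D.3) and $\rho\ge\lambda_*$, we get
$$
\nu\bar P=\nu,\qquad\lim_K\nu_K(\chi_K)\le\log\frac1{\lambda_*}+\int\log\frac{g_{-1}}{g_0}\,d\nu . \tag{D.5}
$$

### D4. The Oscillating Term Vanishes

Define
$$
s(x)=\sum_\zeta\int|\gamma_\zeta(y)-e_\zeta\gamma_\zeta(x)|^2\hat P(x,dy)=\sum_\zeta\big(\hat P|\gamma_\zeta|^2-|\gamma_\zeta|^2\big)(x),
$$
and let $\mathcal N=\{x\in S_+:\hat P^js(x)=0\text{ for all }j\ge0\}$. Every $\hat P$-invariant probability measure integrates $s$ to zero, and so is concentrated on $\mathcal N$.

The set $\mathcal N$ is absorbing for $\hat P$. It is also absorbing for $\bar P$, because $\hat P^j(x,\cdot)$ and $\bar P^j(x,\cdot)$ have the same null sets. Invariance of $\nu$ then forces $\bar P^j(x,\mathcal N)=0$ for all $j$ and $\nu$-almost every $x\notin\mathcal N$.

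Suppose $\nu(\mathcal N)<1$, and take such an $x$. By (D.4) with $h=\varphi/\sup\varphi$, the measures $T^{-1}\sum_{j=m}^T\hat P^j(x,\cdot)$ have uniformly integrable densities. A setwise limit point is a $\hat P$-invariant probability measure giving no mass to $\mathcal N$. This is a contradiction.

Hence $s=0$ $\nu$-almost everywhere, and so $g_{-1}(y)=g_0(x)$ for $\nu(dx)\bar P(x,dy)$-almost every pair. By invariance, $g_{-1}$ and $g_0$ have the same law under $\nu$. Their logarithms differ by a bounded function, by (D.2). Truncating both logarithms at $\pm M$ and letting $M\to\infty$ shows that the integral in (D.5) is zero. This proves (D.1). ∎

## Appendix E. Proof of Theorem 3

We use two facts. Marginals of log-concave functions are log-concave [20]. For a log-concave density, every closed half-space containing the mean has mass at least $1/e$ [21].

By the first fact, each $Z_k$ is log-concave, and so is the density $\pi=\pi_K(\cdot\mid x)$. Proposition 1 gives Assumption 1 with $m=n_x$. Use the notation of Section IV-A with $(\alpha,\beta)=(\lambda/2,\lambda)$, and put $M=8A$, $\bar p=\sup p_0$ and $\Delta=\operatorname{diam}\mathcal U$. A slab of width $r$ has $\pi$-mass at most $r\Delta^{n_u-1}\sup\pi$.

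Call $u$ *central* at $x$ if every closed half-space containing $u$ has $\pi$-mass at least $1/4$. The mean is central. By separation, a central input lies in every convex set of mass greater than $3/4$. We show that any controller applying central inputs is feasible forever.

### E1. One Step

Let $V(x)\ge Mb^K$. The convex set
$$
\mathcal C(x)=\{u\in\mathcal U:Z_{K-1}(f(x,u))\ge V(x)/8\}
$$
has mass at least $7/8$ by (2), so it contains every central input. For $u\in\mathcal C(x)$ we have $f(x,u)\in D$, and (5) gives
$$
V(f(x,u))\ge V(x)/M. \tag{E.1}
$$

We claim that there is $r>0$, independent of $K$, $x$ and $\ell$, such that every central $u$ satisfies
$$
V(f(x,u))\ge M^mV(x)\qquad\text{or}\qquad\{u':|u'-u|\le r\}\subseteq\mathcal C(x). \tag{E.2}
$$
Integrating $\pi((u'+u'')/2)\ge\sqrt{\pi(u')\pi(u'')}$ over $u'$ and taking the supremum over $u''$ gives $\int\sqrt\pi\le2^{n_u}/\sqrt{\sup\pi}$. So the set $\{\pi<\varepsilon\sup\pi\}$ has mass at most $2^{n_u}\sqrt\varepsilon$, which equals $1/8$ for $\varepsilon=4^{-n_u}/64$. Its complement is convex and therefore contains $u$. Thus
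$$
\varepsilon\sup\pi\le\pi(u)\le\bar pA\,V(f(x,u))/V(x).
$$
If the first alternative in (E.2) fails, then $\sup\pi\le\bar pAM^m/\varepsilon$. Choose $r$ so that, under this bound, slabs of width $r$ have mass less than $1/8$.

Now suppose $u'\notin\mathcal C(x)$ and $|u'-u|\le r$. Some closed half-space containing $u'$ has mass at most $1/8$. Enlarging it by a slab of width $r$ gives a half-space that contains $u$ and has mass less than $1/4$. This contradicts centrality and proves (E.2).

### E2. A Block of $m$ Steps

Consider $m$ steps with central inputs, relabeled $x_0,\dots,x_m$, with $s:=V(x_0)\ge M^{m+1}b^K$. By (E.1), $V(x_i)\ge s/M^i$. If the first alternative of (E.2) occurs at any step, then $V(x_m)\ge s$.

Otherwise, we claim that the convex set $\{V\ge s/M^m\}$ contains a ball around $x_m$ whose radius $\varrho>0$ depends only on $(\Phi,\Psi,r,\Delta)$. Let $L_0=\{0\}$ and $L_{i+1}=\Phi L_i+\operatorname{Im}\Psi$, so that $L_m=\mathbb R^{n_x}$. We show by induction that there are radii $\varrho_i>0$, depending on the same data, such that
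$$
V(x_i+y)\ge s/M^i\qquad\text{for all }y\in L_i\text{ with }|y|\le\varrho_i .
$$
The case $i=0$ is trivial. Given such a $y$, choose $u'\in\mathcal C(x_i+y)$. By (E.1) and (E.2), the set $\{V\ge s/M^{i+1}\}$ contains
$$
x_{i+1}+\Phi y+\Psi(u'-u_i)\qquad\text{and}\qquad x_{i+1}+\Psi z\quad(|z|\le r).
$$
Take convex combinations with weight $\theta=r/(r+2\Delta)$ on the first point. Since $|\theta(u'-u_i)|\le\theta\Delta$ and $(1-\theta)r=2\theta\Delta$, we obtain every point $x_{i+1}+\theta\Phi y+\Psi z'$ with $|z'|\le\theta\Delta$. As $y$ and $z'$ vary, these points fill a neighborhood of $x_{i+1}$ in $x_{i+1}+L_{i+1}$. This completes the induction, with $\varrho=\varrho_m$.

### E3. Invariance

Choose $n$ so that $1/n$ is less than half the volume of a ball of radius $\varrho$, normalized as in $\mu$. Take $v,\Lambda$ from (6), and choose $K_0$ so that $\Lambda\ge2M^{2m}$ for $K\ge K_0$.

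Consider a block with $\Lambda v/M^m\le s\le\Lambda v$. Since $v\ge\Lambda b^K$, Section E2 applies. We claim that $V(x_m)\ge s$, and only the case of the ball remains to be checked. On the ball, $V\ge s/M^m>v$, so its points with $V<s$ lie in the thin band. They occupy less than half its volume. Hence two antipodal points of the ball both have $V\ge s$, and convexity gives $V(x_m)\ge s$.

A block with $s>\Lambda v$ ends with $V\ge\Lambda v/M^m$, by (E.1). The closed loop starts with $V\ge\Lambda v$. By induction, $V\ge\Lambda v/M^m$ at all multiples of $m$, and therefore
$$
V(x_t)\ge\Lambda v/M^{2m}\ge b^K\ge(\lambda/2)^K\qquad\text{for all }t. \tag{E.3}
$$
This proves part 1.

### E4. Finite Samples

As long as all previous inputs were central, (E.3) gives $\sup\pi\le\bar p\,(2/\lambda)^K$. By the slab bound, every input within distance
$$
\varepsilon_K=\frac{(1/e-1/4)(\lambda/2)^K}{\bar p\,\Delta^{n_u-1}}
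$$
of the posterior mean $\bar u$ is central.

The MPPI input differs from $\bar u$ by $\sum_iW_i(u_0^i-\bar u)/\sum_iW_i$. The weights lie in $[0,\Gamma^K]$ and have mean $V\ge(\lambda/2)^K$. The vectors $W_i(u_0^i-\bar u)$ have mean zero and norm at most $\Gamma^K\Delta$. Apply Hoeffding's inequality to the denominator and to each coordinate of the numerator. The input is then defined and central, except with probability at most
$$
\exp\Big(-\frac{NV^2}{2\Gamma^{2K}}\Big)+2n_u\exp\Big(-\frac{N\varepsilon_K^2V^2}{8n_u\Delta^2\Gamma^{2K}}\Big)\le(2n_u+1)\exp\!\big(-N(\lambda/2\Gamma)^{4K}/C\big).
$$
A union bound over times $0,\dots,T$ proves part 2. ∎
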